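# Safety Control of Uncertain Linear Plants with Finitely Many False Alarms: A Sharp Factor of Three for Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety switch for an uncertain plant overrides some commands that the true plant could have carried out. We ask whether these false alarms can be made to stop. We consider discrete-time multivariable plants in observer (ARX) form, initially at rest, with $d$ unknown constant parameters, bounded disturbances and a known linear safety controller. The benchmark is the least restrictive switch that knows the plant and its state, but guards against a $\kappa$ times larger disturbance and keeps a corresponding margin on unmeasured constraints. We construct a switch that never violates the constraints and, whenever $\kappa(1-6\sigma)>3$, makes a bounded number of false alarms over an infinite horizon. Here $\sigma$ is a relative disturbance level. It tends to zero with the disturbance bound under an excitability condition that every minimal single-input single-output plant satisfies. The constant $3$ cannot be lowered. For fixed $\kappa\ge5$ and small $\sigma$, the worst-case number of false alarms is exponential in $d$, with exponent $d/\kappa^2$ up to a factor $O(\log\kappa)$. If the disturbance is fixed in advance and false alarms need only be bounded with high probability, the sharp constant becomes $2$. It becomes $1$ if safety is also required only with high probability. We make no claim of computational efficiency.

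## I. Introduction

A barrier function lets a safety controller stay out of the way until it is needed. This matters when the commands come from a person, as in a wearable robot, because every override interrupts the task. For a known plant and state, the least restrictive rule is classical: accept a command exactly when it keeps the system in the maximal robust controlled invariant set [4]. He and Tanaka [1], building on the barrier pairs of [2], treat the case in which neither is known. They use an identifier-based estimator [3] to bound a barrier function over a polytope of plants, and switch when this bound approaches one. Their polytope and barrier function stay fixed, so a harmless command can be overridden every time it is issued.

Data can reduce this conservatism. Set-membership updates preserve safety in predictive control [5] and in barrier function methods [6], and they converge under persistent excitation and statistical conditions on the disturbance [7]. The method of [8] handles worst-case disturbances but allows finitely many failures of the objective. For measured states, [9] studies when safe identification is possible. Ref. [10] asks how large a region safe exploration can reach and, for deterministic dynamics, describes it as the limit of an iteration. Ref. [12] shows that constraints can prevent adaptation.

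The closest positive result is that of Prajapat et al. [11], who safely explore a nonlinear system in finite time. They assume a measured state and conditionally sub-Gaussian noise, and obtain safety with high probability, with a tolerance limited by the noise bound. To our knowledge, no earlier work determines how closely a switch that is *always* safe can approach the maximal invariant set, or how many overrides this takes.

This paper addresses both questions for the discrete-time multiple-input multiple-output (MIMO) version of the model in [1]. We assume that a barrier pair is given. Our contributions are the following.

1. In Sec. III, we build a switching logic that runs one safe test after an alarm and then returns control. The number of tests is bounded for all commands and all bounded disturbances.
2. In Sec. IV, we show that once the tests end, the switch accepts every command accepted by the benchmark with disturbance factor $\kappa$. This can be achieved whenever $\kappa(1-6\sigma)>3$, with $\sigma$ defined in (7). The constants do not depend on the plant order or the size of the uncertainty. We also treat disturbances that are fixed in advance.
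3. In Sec. V, we prove matching lower bounds on the factor as $\sigma\to0$, and an exponential lower bound on the number of false alarms. We also show that excitability cannot be dropped.

The resulting worst-case factors are listed below. In the last two rows the switch is randomized, and the false alarm bound holds with high probability.

| Disturbance | Safety | Sharp factor as $\sigma\to0$ |
|---|---|---|
| may react to past inputs | certain | 3 |
| fixed in advance | certain | 2 |
| fixed in advance | high probability | 1 |

Several ingredients come from earlier work. Running certified informative experiments until none remains is the scheme of [11]. Counting refusals while forbidding errors follows [19]. The limit of twice the noise bound [13] and the exponential length of experiments [14], [15] are classical in worst-case identification, where experiments need not be safe for the unknown plant. Our counting lemma uses the power trick of [16], [17], and a related trade-off appears in [18]. Randomizing inputs against arbitrary noise is also known [20].

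**Notation.** We write $|\cdot|$ for the maximum norm, and sums of sets are Minkowski sums. The letter $C$ denotes absolute constants. The true parameter is $\theta$, and $\theta'$ is any candidate.

## II. Preliminaries

This section describes the plant and the barrier pair, and then defines false alarms.

### A. State Model

The plant $\Sigma_p$ is

$$
x_{t+1}=A_0x_t+B_y(\theta)y_t+B_u(\theta)u_t,\qquad y_t=C_0x_t+w_t, \tag{1}
$$

where $|w_t|\le\bar w$, $\bar w>0$, and all signals vanish for $t\le0$. The $n\times n$ block matrix $A_0$ has identity blocks just below its diagonal and zeros elsewhere, and $C_0=[0\ \cdots\ 0\ I]$. The constant parameter $\theta$ lies in a known polytope $\Theta\subset\mathbb R^d$, $d\ge1$. The map $\theta\mapsto(B_y,B_u)$ is affine and one-to-one. Only $y$ and $u$ are measured, and the plant may be unstable.

In discrete time the identifier-based estimator can be made deadbeat. It is then the shift register

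$$
z_t=(y_t,u_t,\dots,y_{t-n+1},u_{t-n+1})\triangleq\Phi(z_{t-1},y_t,u_t).
$$

Since $A_0^n=0$,

$$
x_{t+1}=X_\theta z_t,\qquad y_{t+1}=G_\theta z_t+w_{t+1}, \tag{2}
$$

where $X_\theta$ is affine in $\theta$, and $G_\theta=C_0X_\theta$ lists the blocks of $B_y$ and $B_u$. We call $y_t-G_{\theta'}z_{t-1}$ the *prediction error* of $\theta'$.

The safety constraints are

$$
g_\theta(z_t)\triangleq\max_{1\le i\le n_f}|f_{i,\theta}z_t|\le1, \tag{3}
$$

with row vectors $f_{i,\theta}$ affine in $\theta$. Input and output limits give rows independent of $\theta$. A limit $|f^{\mathsf T}x|\le1$ on the unmeasured state gives the row $f^{\mathsf T}X_\theta$. We assume that every entry of $z$ has a limit, so $g_\theta$ is a norm.

The safety controller $\Sigma_k$ is $u_t=K_0y_t+K_1z_{t-1}$. A linear dynamic controller takes this form once the register is lengthened, which changes nothing below. Writing a general input as $u_t=K_0y_t+K_1z_{t-1}+v_t$ gives

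$$
z_t=A_\theta z_{t-1}+Jv_t+Lw_t, \tag{4}
$$

where $J$ is injective and $J,L$ do not depend on $\theta$. Any input-output record satisfies (4) for any $\theta'$ if $w_t$ is replaced by the prediction error of $\theta'$. We write $\zeta_j^{\theta'}(v)$ for the response of (4) with parameter $\theta'$, zero initial state and $w=0$.

### B. Barrier Pairs

We adapt the definition in [1], [2], allowing the norm to depend on the parameter.

**Definition 1.** A *barrier pair* consists of $\Sigma_k$ and norms $\mathbf B_{\theta'}$, with constants $\alpha,\varepsilon\in(0,1)$ and $\beta\ge1$, such that for all $\theta'\in\Theta$, all $z$ and all $|w|\le\bar w$:

- (a) $\mathbf B_{\theta'}(A_{\theta'}z+Lw)\le\alpha\max\{\mathbf B_{\theta'}(z),\varepsilon\}$;
- (b) $g_{\theta'}(z)\le\mathbf B_{\theta'}(z)\le\beta g_{\theta'}(z)$.

The *residual set* is $\mathcal R_{\theta'}\triangleq\{z:\mathbf B_{\theta'}(z)\le\varepsilon\}$.

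For small $\bar w$, every $\Sigma_k$ that stabilizes each plant in $\Theta$ belongs to a barrier pair. By compactness, $\|A_{\theta'}^j\|\le c\alpha_0^j$ for some $c$ and $\alpha_0\in(0,1)$. The norm

$$
\mathbf B_{\theta'}(z)=\sup_{j\ge0}\alpha_0^{-j}g_{\theta'}(A_{\theta'}^jz) \tag{5}
$$

satisfies (b), and $\mathbf B_{\theta'}(A_{\theta'}z+Lw)\le\alpha_0\mathbf B_{\theta'}(z)+c'\bar w$ for some $c'$. Hence (a) holds with $\alpha=(1+\alpha_0)/2$ and any $\varepsilon\ge c'\bar w/(\alpha-\alpha_0)$.

By homogeneity, (a) implies $\mathbf B_{\theta'}(A_{\theta'}z)\le\alpha\mathbf B_{\theta'}(z)$. It also makes $c\mathcal R_{\theta'}$ invariant under $v=0$ and $|w|\le c\bar w$. Suppose that a trajectory starts in $\mathcal R_{\theta'}$ and that the prediction errors of $\theta'$ along it are at most $c\bar w$, with $c\ge1$. Superposition then gives

$$
z_j\in\zeta_j^{\theta'}(v)+c\mathcal R_{\theta'}. \tag{6}
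$$

### C. Relative Disturbance Level

Let $\mathcal D$ be the set of values $z_t$ taken by the true plant on trajectories that start at rest, have $w\equiv0$ and satisfy (3) forever. This set is bounded and symmetric. It is also convex, because such trajectories can be delayed and averaged. Let $\mathcal K$ be the subspace of those $z$ for which $G_{\theta'}z$ and all $f_{i,\theta'}z$ are independent of $\theta'\in\Theta$. We measure model error by

$$
\delta(\theta')\triangleq\sup_{z\in\mathcal D}|(G_{\theta'}-G_\theta)z|.
$$

Let $\chi_i\ge0$ be the smallest constant such that

$$
\sup_{z\in\mathcal D}|(f_{i,\theta'}-f_{i,\theta})z|\le\chi_i\,\delta(\theta')\quad\text{for all }\theta'\in\Theta,
$$

and let $\chi=\max_i\chi_i$. For input and output limits, $\chi_i=0$.

Choose $\eta\ge0$ with $\mathcal R_\theta\subset\eta\mathcal D+\mathcal K$. Thus $\eta$ compares the residual set with the motions that the input can safely produce, in the directions affected by uncertainty. We define

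$$
h\triangleq\chi\big(\bar w+\eta\max_\Theta\delta\big),\qquad \sigma\triangleq\varepsilon+\eta+h. \tag{7}
$$

Call the plant *excitable* if $\mathcal D+\mathcal K$ spans the whole space, and put $\sigma=\infty$ otherwise. For an excitable plant we can take $\eta=O(\varepsilon)$. Also, $\delta(\theta')$ is then a norm of $\theta'-\theta$, so $\chi<\infty$. With the family, constraints and controller fixed, (5) therefore gives $\sigma=O(\bar w)$.

Since $A_\theta$ is stable, $\mathcal D$ spans the reachable subspace of (4). Every single-input single-output (SISO) plant with coprime numerator $b$ and denominator $a$ of degree $n$ is excitable. Indeed, a linear relation among the $2n$ most recent entries of $z$ gives $Pb+Qa=0$ with $\deg P,\deg Q<n$, which forces $P=Q=0$. Any older entries lie in $\mathcal K$.

### D. Problem Statement

At time $t$, a switch $\Sigma_s$ receives $y_t$ and a command $\hat u_t$, and then chooses $u_t$. Unless stated otherwise, commands and disturbances may depend on the past in any way. The switch is *safe* if (3) holds at all times, for every parameter, command sequence and admissible disturbance. A randomized switch is safe if this holds for every outcome of its random choices.

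For $\kappa\ge1$, let $\mathcal C_\kappa$ be the largest set in which every point $z$ satisfies

- (i) $|f_{i,\theta}z|\le1-(\kappa-1)\chi_i\bar w$ for all $i$;
- (ii) for every $|w|\le\kappa\bar w$ there is a $u$ with $\Phi(z,G_\theta z+w,u)\in\mathcal C_\kappa$.

The set $\mathcal C_1$ is the maximal robust controlled invariant set of the true plant. It describes the least restrictive switch that knows $\theta$, and hence knows $x$ by (2). This benchmark may use any nonlinear controller. Condition (i) leaves the input and output limits unchanged.

**Definition 2.** Put $\hat z_t\triangleq\Phi(z_{t-1},y_t,\hat u_t)$. A *$\kappa$-false alarm* is a time $t$ at which $\hat z_t\in\mathcal C_\kappa$ but $u_t\ne\hat u_t$.

**Problem.** Determine for which $\kappa$ a safe switch can make only finitely many $\kappa$-false alarms, and how many are needed.

## III. Fault Detection and Safe Testing

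In this section we define the switch, prove that it is safe, and bound its number of tests. None of this requires excitability or knowledge of $\sigma$.

### A. Switching Logic

Fix a design parameter $\rho>1$, and let

$$
H\triangleq\left\lceil\frac{\beta}{(1-\alpha)\varepsilon}\right\rceil,\qquad\text{so that}\qquad\alpha^H\le e^{-\beta/\varepsilon}\le\frac\varepsilon\beta. \tag{8}
$$

Let $S_t$ be the polytope of candidates whose prediction errors up to time $t$ are at most $\bar w$. We call these candidates *consistent*. The true parameter is always among them. The fault detector is $\bar{\mathbf B}_t(z)\triangleq\sup_{\theta'\in S_t}\mathbf B_{\theta'}(z)$.

A *maneuver* is a sequence $v=(v_1,\dots,v_{3H})$ whose last $H$ terms vanish. Given the current state and consistent set $S$, a maneuver is

- *certified* if $g_{\theta'}(\zeta_j^{\theta'}(v))\le1-\varepsilon$ for all $\theta'\in S$ and $j\le3H$;
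- *decisive* if, whatever the next $3H$ outputs are, applying $v$ gives some $\theta'\in S$ a prediction error larger than $\rho\bar w$.

For nonempty $S$, let $\mathcal C(S)$ be the largest set with the following property. For each of its points $z$, each $\theta'\in S$ and each $|w|\le\bar w$, we have $g_{\theta'}(z)\le1$, and $\Phi(z,G_{\theta'}z+w,u)\in\mathcal C(S)$ for some $u$. This property is preserved by unions and, since inputs are bounded, by closure. Thus $\mathcal C(S)$ exists and is closed.

The switch has four modes and starts in the first.

1. **Monitor.** Accept $\hat u_t$ if $\bar{\mathbf B}_t(\hat z_t)\le1$. Otherwise enter Recovery at the current step.
2. **Recovery.** Apply $v=0$ for $H$ steps. If a certified decisive maneuver then exists, enter Test. Otherwise freeze $S=S_t$ and enter Filter.
3. **Test.** Apply one such maneuver, and return to Monitor.
4. **Filter.** Among the inputs that give $z_t\in\mathcal C(S)$, apply one nearest to $\hat u_t$. If there is none, apply $v_t=0$. Remain in this mode.

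### B. Safety

**Proposition 1.** *The switch is safe. At the end of each Recovery, $z_t\in\mathcal R_{\theta'}$ for all $\theta'\in S_t$.*

*Proof.* We show by induction that $\bar{\mathbf B}_{t-1}(z_{t-1})\le1$ before every Monitor step. This holds at rest, and accepting a command preserves it.

After $j$ steps of Recovery, condition (a) gives $\mathbf B_{\theta'}(z)\le\max\{\alpha^j,\varepsilon\}$ for every candidate that is still consistent. Thus (3) holds during Recovery, and (8) gives the second claim.

During a Test, (6) with $c=1$ gives $g_{\theta'}(z_j)\le(1-\varepsilon)+\varepsilon=1$ for every consistent candidate. Since the last $H$ terms of the maneuver vanish,

$$
\mathbf B_{\theta'}(z_{3H})\le\alpha^H\beta(1-\varepsilon)+\varepsilon\le1.
$$

This completes the induction.

Filter starts in $\mathcal R_\theta$, and the state stays there as long as $v=0$. Once the state is in $\mathcal C(S)$, an input that keeps it there always exists, because $\theta\in S$. Both sets satisfy (3). ∎

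### C. Number of Tests

Let $M\ge4$ be an upper bound for $1+|(G_{\theta'}-G_{\theta''})z|/\bar w$ over $\theta',\theta''\in\Theta$ and $g_{\theta''}(z)\le1$. Define

$$
N_k\triangleq\left\lceil2k\binom{d+k}{k}\log_2M\right\rceil+1.
$$

Let $N=N_k$ for the least $k\ge1$ such that $\rho^{2k}\ge4N_k$. Such a $k$ exists because $N_k$ grows polynomially in $k$.

**Lemma 1.** *There are no affine functions $a_1,\dots,a_N$ on $\mathbb R^d$ and points $\theta_1,\dots,\theta_N$ such that $|a_i(\theta_j)|$ is at most $M$ for all $i,j$, at most $1$ for $i<j$, and larger than $\rho$ for $i=j$.*

*Proof.* Suppose that they exist, so that $\rho<M$. Polynomials of degree at most $k$ form a space of dimension $D=\binom{d+k}{k}$. Hence the matrix $P_{ij}=a_i(\theta_j)^k$ has rank at most $D$.

Let $T$ be the lower triangular part of $P$, including the diagonal. Then $|\det T|\ge\rho^{kN}$ and $\|T-P\|_F^2\le N^2/2$. By the Eckart–Young theorem, the squares of the $N-D$ smallest singular values of $T$ sum to at most $N^2/2$. Since $N\ge2D$, the geometric mean of these squares is at most $N$. The remaining singular values are at most $\|T\|_F\le NM^k$. Therefore

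$$
\rho^{kN}\le N^{(N-D)/2}(NM^k)^D.
$$

Using $2\sqrt N\le\rho^k\le M^k$, we obtain

$$
2^N\le(\rho^k/\sqrt N)^N\le(\sqrt N M^k)^D\le M^{2kD},
$$

which contradicts the definition of $N_k$. ∎

**Proposition 2.** *The switch runs fewer than $N$ tests and overrides at most $4HN$ commands outside Filter mode. With $\psi\triangleq\log\frac{\rho^2+1}{\rho^2-1}$,*

$$
\log N\le C\log(1+\rho)\,\big(d\psi+\log\log M\big). \tag{9}
$$

*If $\rho^2\ge12(d+1)\log_2M$, then $N\le3(d+1)\log_2M$.*

*Proof.* In test $j$, some candidate $\theta_j$ that was consistent at the start of the test has a prediction error larger than $\rho\bar w$, at some time and in some coordinate. Let $a_j(\theta')$ be the prediction error of $\theta'$ at that time and in that coordinate, divided by $\bar w$.

This function is affine, and it is bounded by $M$ on $\Theta$ because the switch is safe. Consistency of $\theta_j$ with the earlier tests gives $|a_i(\theta_j)|\le1$ for $i<j$. By Lemma 1 there are fewer than $N$ tests, and hence at most $N$ recoveries. Together they take at most $4HN$ steps.

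Next, $N_k\le3k\binom{d+k}{k}\log_2M$, and taking $k=1$ proves the last claim. For (9), put $\omega=1-e^{-\psi}=2/(1+\rho^2)$ and

$$
\mu=\log(\omega\rho^2)=\log(1+e^{-\psi})\ge e^{-\psi}/2.
$$

The binomial theorem gives $\binom{d+k}{k}\le\omega^{-k}e^{d\psi}$. Since $k\le(2/\mu)e^{k\mu/2}$,

$$
4N_k\rho^{-2k}\le48\,e^{(d+1)\psi-k\mu/2}\log_2M.
$$

The least admissible $k$ is thus at most $1+(2/\mu)\big((d+1)\psi+\log(48\log_2M)\big)$. Now (9) follows from $N\le\rho^{2k}$ and $\mu^{-1}\log\rho\le2e^\psi\log\rho\le C\log(1+\rho)$. ∎

## IV. Approaching the Maximal Invariant Set

Testing could conceivably stop early, with a large uncertainty permitting only maneuvers too weak to reduce it. We first show that this cannot happen when $\sigma$ is small. We then turn the resulting model accuracy into a statement about false alarms.

### A. Model Accuracy After Testing

**Lemma 2.** *For every $z^\circ\in\mathcal D$ there is a maneuver $v$ such that $\zeta_j^\theta(v)\in\mathcal D+\mathcal R_\theta$ for all $j$, and $\zeta_H^\theta(v)\in z^\circ+\mathcal R_\theta$.*

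*Proof.* Take a trajectory $(z_j^\circ,v_j^\circ)$ through $z^\circ$ as in the definition of $\mathcal D$. Extend it by zeros into the past, and shift time so that $z_H^\circ=z^\circ$. Put $\lambda_j=\max\{0,1-|j-H|/H\}$ and $v_j=\lambda_jv_j^\circ$. The difference $e_j=\zeta_j^\theta(v)-\lambda_jz_j^\circ$ satisfies $e_0=0$ and

$$
e_j=A_\theta e_{j-1}+(\lambda_{j-1}-\lambda_j)A_\theta z_{j-1}^\circ.
$$

Hence $\mathbf B_\theta(e_j)\le\alpha\mathbf B_\theta(e_{j-1})+\beta/H$, and (8) gives $\mathbf B_\theta(e_j)\le\varepsilon$. Finally, $\lambda_jz_j^\circ\in\mathcal D$ and $\lambda_H=1$. ∎

Let $\mathcal V$ be the set of these maneuvers. It is used only in the analysis.

**Proposition 3.** *Suppose that $\tau\triangleq1-2(\rho+1)\sigma>0$ and that the switch enters Filter with the set $S$. Then there is an $s\in[\tau+2(\rho+1)\eta,\,1]$ such that $sv$ is certified for all $v\in\mathcal V$, and*

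$$
\delta(\theta')\le2\rho\bar w/\tau\qquad\text{for all }\theta'\in S. \tag{10}
$$

*Proof.* Let $\Gamma$ be the supremum of $g_{\theta'}(\zeta_j^{\theta'}(v))$ over $v\in\mathcal V$, $\theta'\in S$ and $j\le3H$. The set $\mathcal V$ is bounded because $J$ is injective, so $\Gamma<\infty$. Let $s$ be the largest number in $(0,1]$ with $s\Gamma\le1-\varepsilon$. We first bound the model error in terms of $s$, and then bound $s$ from below.

Fix $z^\circ\in\mathcal D$ and its maneuver $v\in\mathcal V$. The maneuver $sv$ is certified, so it is not decisive. Hence there is a hypothetical trajectory $z_j$, starting from the current state and driven by $sv$, along which all candidates in $S$ have prediction errors at most $\rho\bar w$. By Proposition 1 and (6),

$$
z_j\in s\zeta_j^{\theta'}(v)+\rho\mathcal R_{\theta'}\qquad\text{for all }\theta'\in S. \tag{11}
$$

Taking $\theta'=\theta$ and using Lemma 2 gives

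$$
z_j\in s\mathcal D+(\rho+1)\mathcal R_\theta,\qquad z_H\in sz^\circ+(\rho+1)\mathcal R_\theta. \tag{12}
$$

Subtracting the prediction errors of $\theta$ and $\theta'$ at step $H+1$ gives $|(G_{\theta'}-G_\theta)z_H|\le2\rho\bar w$. Use (12) and $\mathcal R_\theta\subset\eta\mathcal D+\mathcal K$, and take the supremum over $z^\circ$. This yields

$$
s\,\delta(\theta')\le2\rho\bar w+(\rho+1)\eta\,\delta(\theta'). \tag{13}
$$

For the second step, (12), (13) and the definition of $\chi$ give

$$
\begin{aligned}
|(f_{i,\theta'}-f_{i,\theta})z_j|&\le\chi\big(s+(\rho+1)\eta\big)\delta(\theta')\\
&\le\chi\big(2\rho\bar w+2(\rho+1)\eta\,\delta(\theta')\big)\le2(\rho+1)h.
\end{aligned}
$$

Also, $g_\theta(z_j)\le s+(\rho+1)\varepsilon$ by (12). From (11) we obtain

$$
s\,g_{\theta'}(\zeta_j^{\theta'}(v))\le g_{\theta'}(z_j)+\rho\varepsilon\le s+(2\rho+1)\varepsilon+2(\rho+1)h.
$$

If $s<1$, the supremum of the left side is $s\Gamma=1-\varepsilon$. Thus, whether or not $s<1$,

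$$
s\ge1-2(\rho+1)(\varepsilon+h)=\tau+2(\rho+1)\eta.
$$

Substituting this into (13) proves (10). ∎

### B. False Alarms

The bound (10) concerns undisturbed motions. The next lemma extends it to the states that the benchmark can visit.

**Lemma 3.** *Let $\kappa\ge1$ and $\sigma<\infty$. If a trajectory of the true plant starts at rest, has $|w_t|\le\kappa\bar w$ and satisfies (3) forever, then $z_t\in(1+\kappa\sigma)\mathcal D+\mathcal K$ for all $t$.*

*Proof.* By (6), $z_t=\zeta_t^\theta(v)+r_t$ with $r_t\in\kappa\mathcal R_\theta\subset\kappa\eta\mathcal D+\mathcal K$. The undisturbed part satisfies $g_\theta(\zeta_t^\theta(v))\le1+\kappa\varepsilon$ forever, so it lies in $(1+\kappa\varepsilon)\mathcal D$. Convexity of $\mathcal D$ completes the proof. ∎

**Proposition 4.** *Suppose that Filter starts in $\mathcal R_\theta$ after a trajectory satisfying (3). If its set $S$ contains $\theta$ and*

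$$
(1+\kappa\sigma)\,\delta(\theta')\le(\kappa-1)\bar w\qquad\text{for all }\theta'\in S, \tag{14}
$$

*then Filter makes no $\kappa$-false alarm.*

*Proof.* Let $\mathcal A$ consist of the points of $\mathcal C_\kappa$ that the true plant can reach from rest with $|w_t|\le\kappa\bar w$ while satisfying (3). Any such trajectory can be continued forever in $\mathcal C_\kappa$. For $z\in\mathcal A$ and $\theta'\in S$, Lemma 3 and (14) therefore give

$$
|(G_{\theta'}-G_\theta)z|\le(\kappa-1)\bar w,\qquad|(f_{i,\theta'}-f_{i,\theta})z|\le(\kappa-1)\chi_i\bar w.
$$

The second inequality and (i) give $g_{\theta'}(z)\le1$. By the first, every output $G_{\theta'}z+w$ with $|w|\le\bar w$ equals $G_\theta z+\tilde w$ for some $|\tilde w|\le\kappa\bar w$. By (ii), some input then leads to a point of $\mathcal C_\kappa$, and that point is again in $\mathcal A$. Hence $\mathcal A\subset\mathcal C(S)$.

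The actual trajectory satisfies (3), as in Proposition 1. Thus $\hat z_t\in\mathcal C_\kappa$ implies $\hat z_t\in\mathcal A\subset\mathcal C(S)$, and the command is accepted. ∎

We can now prove the main result.

**Theorem 1.** *Given a barrier pair and $\rho>1$, the deterministic switch of Sec. III is safe. For every true plant and every $\kappa\ge1$ such that*

$$
\frac1\kappa+2\sigma\le\frac1{1+2\rho}, \tag{15}
$$

*it makes at most $4HN$ $\kappa$-false alarms over the infinite horizon, for all commands and all admissible disturbances. In particular, a suitable $\rho$ gives finitely many $\kappa$-false alarms whenever $\kappa(1-6\sigma)>3$.*

*Proof.* By Propositions 1, 2 and 4, it suffices to verify (14) if Filter is entered. Put $\kappa_0=1+2\rho$. Condition (15) says that $\kappa-\kappa_0\ge2\sigma\kappa\kappa_0$. It implies $2\sigma\kappa_0<1$, and hence $\tau=1-(\kappa_0+1)\sigma>0$. Moreover,

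$$
(\kappa-1)\tau-2\rho(1+\kappa\sigma)=\kappa-\kappa_0-\sigma(2\kappa\kappa_0-\kappa_0-1)\ge0.
$$

Thus (10) implies (14). ∎

By Proposition 2, a factor $\kappa$ of order $\sqrt{d\log M}$ needs only $O(d\log M)$ tests, provided that (15) holds.

### C. Disturbances Fixed in Advance

If the disturbance cannot react to the input, random signs separate its effect from that of a maneuver.

**Theorem 2.** *Let a barrier pair be given, and let $\nu\in\{1,2\}$, $\kappa>\nu$ and $0<q<1$. There are a randomized switch and a finite number $N'$ with the following property. For every plant with $\kappa(1-6\sigma)\ge\nu$, every admissible disturbance sequence fixed in advance and any commands, with probability at least $1-q$ the constraints always hold and at most $N'$ $\kappa$-false alarms occur. For $\nu=2$, the switch is also safe in the sense of Sec. II-D.*

*Proof.* Take $\rho=3/2$, so that $\tau=1-5\sigma$. Choose $\gamma>0$ such that

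$$
(1+\kappa\sigma)(\nu-1+\gamma)\le(\kappa-1)(1-5\sigma)\quad\text{for }0\le\sigma\le\tfrac16(1-\nu/\kappa). \tag{16}
$$

This is possible because both sides are affine in $\sigma$, and for $\gamma=0$ the inequality is strict at both endpoints.

We insert one phase before Filter. Choose a finite set $\mathcal N$ of certified maneuvers such that every certified $v$ has a $v'\in\mathcal N$ with $\zeta_H^{\theta'}(v-v')\in\mathcal R_{\theta'}$ for all $\theta'\in\Theta$. Certified maneuvers are uniformly bounded, so the size of $\mathcal N$ can be bounded independently of $S$.

For each $v\in\mathcal N$, run $R$ trials. A trial applies $\xi v$ with a fresh fair sign $\xi$, followed by $H$ steps of $\Sigma_k$. As in Proposition 1, each trial is safe and ends in $\mathcal R_\theta$. Let $m_v(\theta')$ be the average of $\xi(y_{H+1}-G_{\theta'}z_H)$ over the trials, with time counted from the start of each trial.

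By (6), $z_H=\xi\zeta_H^\theta(v)+r$ with $r\in\mathcal R_\theta$. Denoting averages by bars, we have

$$
m_v(\theta')=(G_\theta-G_{\theta'})\zeta_H^\theta(v)+\overline{\xi w_{H+1}}+(G_\theta-G_{\theta'})\overline{\xi r}.
$$

Since the disturbance is fixed, $r$ and $w_{H+1}$ are determined before $\xi$ is drawn. Both averages are therefore averages of bounded martingale differences. Apply the Azuma–Hoeffding inequality to each coordinate and take a union bound. For an $R$ independent of $\theta$, $S$ and $w$, with probability at least $1-q$ the sum of the last two terms has norm at most $\gamma\bar w/2$ for all $v\in\mathcal N$ and $\theta'\in\Theta$. Call this event $E$.

Run Filter with

$$
S'=\{\theta'\in S:\ |m_v(\theta')|\le(\nu-1+\gamma/2)\bar w\ \text{ for all }v\in\mathcal N\},
$$

or with $S$ if $S'$ is empty. On $E$ we have $\theta\in S'$, so the constraints hold. For $\nu=2$ we always have $\theta\in S'$, because $|m_v(\theta)|\le\bar w$. This proves the last claim.

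On $E$, every $\theta'\in S'$ satisfies $|(G_\theta-G_{\theta'})\zeta_H^\theta(v)|\le(\nu-1+\gamma)\bar w$ for all $v\in\mathcal N$. By Lemma 2 and Proposition 3, each $z^\circ\in\mathcal D$ has a $v\in\mathcal N$ with $\zeta_H^\theta(v)\in sz^\circ+2\mathcal R_\theta$. Hence

$$
\tau\,\delta(\theta')\le(s-2\eta)\,\delta(\theta')\le(\nu-1+\gamma)\bar w.
$$

By (16), Proposition 4 applies. False alarms can thus occur only during the at most $4H(N+R|\mathcal N|)$ steps of recoveries, tests and trials. ∎

## V. Lower Bounds

The results of this section apply to every safe switch, whether randomized or not, with no limit on memory or computation. They use one observation: a safe switch must remain safe for every consistent candidate, because that candidate could have produced the same record.

### A. The Disturbance Factor

We first show that, for each plant, the constant $2$ in (10) cannot be improved as $\sigma\to0$.

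**Proposition 5.** *Let $\theta'\in\Theta$ satisfy $(1+\sigma)\delta(\theta')\le2\bar w$. Against any safe switch, the disturbance $w_t=\frac12(G_{\theta'}-G_\theta)z_{t-1}$ is admissible and keeps $\theta'$ consistent forever.*

*Proof.* Suppose that the disturbance is admissible up to time $t-1$. Running the switch from there with zero disturbance continues the trajectory safely forever. By Lemma 3, $z_{t-1}\in(1+\sigma)\mathcal D+\mathcal K$, so $|w_t|\le\bar w$. The prediction error of $\theta'$ is $-w_t$. ∎

**Theorem 3.** *Let $\nu\in\{2,3\}$. Suppose that the constraints include $|y_t|\le1$ and that $\Theta$ contains a $\theta'$ with $G_{\theta'}=(1+(\nu-1)\bar w)G_\theta$. Against any safe switch, the disturbance $w_t=(\nu-2)\bar w\,G_\theta z_{t-1}$ is admissible and forces*

$$
|G_\theta z_t|\le\frac{1-\bar w}{1+(\nu-1)\bar w}=1-\nu\bar w+O(\bar w^2)\quad\text{for all }t. \tag{17}
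$$

*Consequently, for $1\le\kappa<\nu$ there are first-order plants with arbitrarily small $\sigma$ on which every safe switch can be forced to make a $\kappa$-false alarm at every step. For $\nu=2$ this happens with $w\equiv0$.*

*Proof.* Safety for the true plant requires $|G_\theta z_t|\le1-\bar w$, so the disturbance is admissible by induction. The prediction error of $\theta'$ is $-\bar w\,G_\theta z_{t-1}$, so $\theta'$ remains consistent. Safety for $\theta'$ requires $|G_{\theta'}z_t|\le1-\bar w$, which is (17).

Now take $y_{t+1}=\theta u_t+w_{t+1}$ with $\Theta=[0,2]$, limits $|u|,|y|\le1$, and true parameter $\theta=1-\kappa\bar w$. The controller $u=0$ gives $\chi=0$ and $\eta=\varepsilon=O(\bar w)$. The set $\mathcal C_\kappa$ is the whole constraint box. For small $\bar w$, (17) rules out $u_t=1$, so the command $\hat u\equiv1$ is overridden at every step. ∎

The proof accounts for each unit of the factor three. One unit protects against the next disturbance. A second is needed because a candidate whose predictions are wrong by $\bar w$ cannot be excluded with certainty. The third arises because a reacting disturbance can move the data halfway toward a wrong candidate.

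The margin in (i) cannot be removed either. If the limit is placed on the unmeasured quantity $C_0x_{t+1}=G_\theta z_t$ of a single-output plant, then $\chi_i=1$. The same argument with $\nu=3$ forces $|G_\theta z_t|\le1/(1+2\bar w)$, which matches (i) at $\kappa=3$ to first order.

### B. The Number of False Alarms

For $\kappa\ge1$ and $\kappa\bar w<1$, consider the SISO family

$$
y_{t+1}=(1-\kappa\bar w)u_t+\frac{\kappa\bar w}{d}\sum_{i=1}^d\theta_iu_{t+1-i}+w_{t+1}, \tag{18}
$$

with $\Theta=[-1,1]^d$ and limits $|u|,|y|\le1$.

**Theorem 4.** *In (18), let $\theta=0$ and $w\equiv0$, and let the commands be independent fair signs. Every safe switch makes at least*

$$
\frac12\left\lfloor\frac{e^{d/(2\kappa^2)}}{4d}\right\rfloor
$$

*$\kappa$-false alarms in expectation. Conversely, if $\kappa\ge5$ is fixed and $\bar w\le1/(256d\kappa)$, a safe switch makes at most $\exp\big(Cd\kappa^{-2}\log\kappa+o(d)\big)$ of them as $d\to\infty$, for every plant in the family and all commands and admissible disturbances.*

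*Proof.* For $\theta=0$, the set $\mathcal C_\kappa$ is the whole constraint box, so every override is a false alarm. Divide time into blocks of length $d$. For a block $I$ ending at time $T$, define $\theta'_i=\hat u_T\hat u_{T+1-i}$. For $1\le l\le T$, the prediction error of $\theta'$ at time $T+1-l$ has magnitude

$$
\frac{\kappa\bar w}{d}\,\Big|\sum_{t\in I}\hat u_tu_{t-l}\Big|.
$$

The input $u_{t-l}$ is chosen before $\hat u_t$ is drawn, so the summands are martingale differences bounded by one. By the Azuma–Hoeffding inequality and a union bound, $\theta'\in S_T$ with probability at least $1-2Te^{-d/(2\kappa^2)}$.

If the whole block is accepted, then $G_{\theta'}z_T=\hat u_T$, and the plant $\theta'$ could produce $|y_{T+1}|=1+\bar w$. Thus the block contains an override whenever $\theta'\in S_T$. This has probability at least $1/2$ for every block with $T\le e^{d/(2\kappa^2)}/4$, which proves the lower bound.

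For the upper bound, use the controller $u=0$. Then $|A_{\theta'}z|\le|z|$ and $A_{\theta'}^{2d}=0$. Taking $\alpha_0=2^{-1/(2d)}$ in (5) gives $\beta=c'=2$ and $1-\alpha=\alpha-\alpha_0\ge1/(8d)$. We may therefore choose $\varepsilon=1/(16\kappa)\ge16d\bar w$.

Every input window with entries in $[-1,1]$ occurs in $\mathcal D$, and the output entries lie in $\mathcal K$. Hence we can take $\eta=\varepsilon$, and $\chi=0$. Condition (15) holds with $\rho=0.3\kappa$. Moreover, $H=O(d\kappa)$, $M=1+2\kappa$ and $\psi=O(\kappa^{-2})$. Theorem 1 and (9) give the claim. ∎

### C. The Need for Excitability

Without excitability, no finite factor works for all plants. Fix $\kappa\ge1$, and choose an integer $l$ and $\theta_0\in(0,1)$ with $\sum_{i=0}^{l-1}\theta_0^i>\kappa$. Consider

$$
y_t=(1-\kappa\bar w)u_{t-l}+e_t,\qquad e_t=\theta e_{t-1}+w_t,\qquad\Theta=[0,\theta_0],
$$

with limits $|u|,|y|\le1$. Eliminating $e$ gives the form (1), and the controller $u=0$ gives $\varepsilon=O(\bar w)$.

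If $\theta=0$ and $w\equiv0$, then $\mathcal C_\kappa$ is the whole box and every candidate remains consistent. Accepting $u_t=1$ would let the plant $\theta_0$ reach

$$
y_{t+l}=1-\kappa\bar w+\bar w\sum_{i=0}^{l-1}\theta_0^i>1,
$$

regardless of later inputs. The command $\hat u\equiv1$ thus causes a false alarm at every step.

## VI. Example

We return to the mass-spring model of human-robot interaction in [1]. A central difference discretization, with the disturbance taken as an equation error, gives

$$
y_{t+1}=(2-\theta)y_t-y_{t-1}+\theta u_t+w_{t+1}.
$$

The normalized stiffness $\theta$ lies in $[\theta_0,1]$, where $\theta_0>0$ may be arbitrarily small. We impose any fixed symmetric limits on $u$, $y$ and the unmeasured state.

With the controller $u_t=y_{t-1}-y_t$, all nonzero closed-loop poles have modulus $\sqrt{1-\theta}$, so (5) supplies a barrier pair. The transfer function $\theta\lambda/(\lambda^2-(2-\theta)\lambda+1)$ has no cancellation. Every plant is therefore excitable, and compactness gives $\sigma=O(\varepsilon+\bar w)$ uniformly in $\theta$.

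Fix $\kappa>3$. We can choose $\rho$ and $\varepsilon$, independent of $\bar w$, so that (15) holds for all small $\bar w$. Then $H$ is constant and $M=O(1/\bar w)$. Since $d=1$, we have $N_k=O(k^2\log M)$, and $k=O(\log\log M)$ suffices. By Theorem 1, the operator experiences

$$
O\big(\log(1/\bar w)\,(\log\log(1/\bar w))^2\big)
$$

$\kappa$-false alarms in total, whatever commands are given and however long the device runs.

## VII. Discussion

A barrier pair need not determine how restrictive a safety switch will ultimately be. Under our assumptions it serves to run finitely many safe tests. After them, the switch can be compared with the maximal invariant set of the true plant. For certain safety against a reacting disturbance, the remaining cost of model uncertainty is a tripled disturbance bound, to first order.

Two quantitative gaps remain. The factors are sharp in the worst case over plants as $\sigma\to0$, but we have not found the exact threshold at a fixed positive $\sigma$. The exponents in Theorem 4 also differ by a factor $O(\log\kappa)$.

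Our results concern the information available to a switch. Finding a certified decisive maneuver is a nonconvex problem in general, and $\mathcal C(S)$ need not have a finite description. Efficient implementations remain open, as do extensions to continuous time, drifting parameters and noise models other than (1).
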